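# Bandlimited Reconstruction of Graph Signals without the Low Rank Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadde and Ortega showed that bandlimited reconstruction is exact on a low rank approximation of a Gaussian random field (GRF) defined by a graph. We prove an error bound that needs no low rank assumption and no surplus of samples. On any graph, $m$ suitably drawn samples give a bandlimited estimate of any signal whose expected squared error is at most $2+\varepsilon$ times that of the best bandlimited approximation. The only condition is that the bandwidth is at most $c(\varepsilon)\lambda_{m+1}$, where $\lambda_{m+1}$ is the $(m+1)$-th Laplacian eigenvalue. The factor $2$ is optimal. We then show that, on $N$ nodes, the order $k$ estimate of the cut-off frequency can be maximized within a factor $O(N^{1/k})$ using exactly $m$ samples. For every $k\ge2$, improving the exponent $1/k$ is NP-hard.

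**Index Terms:** Graph signal processing, Sampling set selection, Gaussian Markov random field, Volume sampling, Active learning

## 1. Introduction

Data on sensor networks, social networks and similarity graphs can often be measured at only a few nodes. Sampling theory of graph signals studies how to choose these nodes and how to recover the remaining values. It models the signal as bandlimited, that is, as a combination of the $r$ Laplacian eigenvectors of lowest frequency. A sampling set is judged by an estimate $\Omega_k$ of its cut-off frequency, and this criterion has been used for active semi-supervised learning [2, 3].

Gadde and Ortega [1] related this theory to inference on a GRF. Their main theorem says that, if the covariance of the GRF is truncated to its $r$ leading components, then bandlimited reconstruction from a uniqueness set has zero error. They also showed that maximizing $\Omega_1$ minimizes the worst case predictive covariance. Two questions remain: 1. How large is the error when the covariance is not truncated? 2. How well can we optimize $\Omega_k$ for $k>1$, which is the criterion they recommend?

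General results on least squares give a constant factor over the best bandlimited approximation when the number of samples $m$ exceeds $r$ by a constant factor [5, 6]. For $m=r$ the known factor is $r+1$ [4], and it cannot be improved for general subspaces. This case arises when a graph has $r$ clusters and we can afford one label per cluster. For $\Omega_k$, selection by maximal volume [7] gives an approximation factor of order $(m(N-m))^{1/k}$ on a graph with $N$ nodes.

This paper makes three contributions. We reduce the factor $r+1$ to $2+\varepsilon$ whenever the bandwidth lies below $\lambda_{m+1}$ by a constant factor that is independent of the graph and of $m$ (Theorem 2). Both the factor $2$ and the need for such a margin are shown to be unavoidable. We deduce an $O(N^{1/k})$ approximation for $\Omega_k$ with exactly $m$ samples (Theorem 3). Finally, we show that $N^{(1-\varepsilon)/k}$ is NP-hard for every $k\ge 2$, even with a constant multiple of the budget (Theorem 4).

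## 2. Sampling and Reconstruction of Graph Signals

### 2.1 Preliminaries and Notation

Let $G$ be a connected undirected graph with nonnegative weights on a node set $\mathcal V$ of size $N$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $U=(u^1,\dots,u^N)$. The space $PW_\omega(G)$ is spanned by the eigenvectors with $\lambda_i\le\omega$. We write $r$ for its dimension, $\mathcal R=\{1,\dots,r\}$, and $P$ for the orthogonal projector onto it.

Sets used as subscripts select sub-vectors and sub-matrices, and $X_{\mathcal S}$ stands for $X_{\mathcal S\mathcal S}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Running times of our algorithms refer to exact real arithmetic, including eigendecompositions.

### 2.2 Cut-off Frequency and Least Squares Reconstruction

The order $k$ estimate of the cut-off frequency of $\mathcal S\subsetneq\mathcal V$ is [2]

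$$\Omega_k(\mathcal S)=\big(\lambda_{\min}[(L^k)_{\mathcal S^c}]\big)^{1/k}=\min_{g\ne0,\ g_{\mathcal S}=0}\left(\frac{g^\top L^kg}{\|g\|^2}\right)^{1/k}.$$

It is nondecreasing in $k$ by Jensen's inequality. The set selection problem is to attain

$$\Omega_k^*(m)=\max_{|\mathcal S|=m}\Omega_k(\mathcal S).$$

Eigenvalue interlacing gives $\Omega_k^*(m)\le\lambda_{m+1}$.

A *sampling scheme with budget $m$* is a random pair $(\mathcal S,\Phi)$, where $|\mathcal S|\le m$ and $\Phi:\mathbb R^{\mathcal S}\to PW_\omega(G)$ is linear. It is drawn without seeing the signal $f$, and its estimate is $\hat f=\Phi f_{\mathcal S}$. We will use the following result on oversampled least squares.

**Theorem 1** (Dolbeault and Chkifa [6, Theorem 1.1]). *Let $W\subseteq\mathbb R^n$ be a subspace of dimension $d\ge1$, let $t\ge d$ be an integer, and put $\varrho=(t+1)/d$. In expected polynomial time one can draw $t$ coordinates and weights such that, for every $h\in\mathbb R^n$, the weighted least squares fit $\hat h\in W$ satisfies*

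$$\mathbb E\|h-\hat h\|^2\le\Big(1+\frac1{\varrho(1-\varrho^{-1/4})^7}\Big)\operatorname{dist}(h,W)^2 .$$

For $\varrho\ge10^4$ the factor is at most $1+3/\varrho$.

## 3. GRF Models for Graph Signals

The GRF of [1] has mean zero and covariance $K=(L+\delta I)^{-1}$, where $\delta>0$. Its low rank approximation is $\hat K=PKP$. Theorem 2 of [1] states that a signal with covariance $\hat K$ is recovered exactly whenever $U_{\mathcal S\mathcal R}$ has full column rank. Under the covariance $K$, every estimate in $PW_\omega(G)$ has mean squared error at least

$$\mathbb E\|f-Pf\|^2=\operatorname{tr}(K-\hat K),$$

even if all nodes are observed. This is our benchmark.

We also consider the smoother fields with covariance $K^{(k)}=(L^k+\delta I)^{-1}$. The conditional precision of $f_{\mathcal S^c}$ given $f_{\mathcal S}$ is $(L^k+\delta I)_{\mathcal S^c}$. Hence, as in Proposition 1 of [1], the predictive covariance satisfies

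$$\lambda_{\max}\big[K^{(k)}_{\mathcal S^c|\mathcal S}\big]=\frac1{\Omega_k(\mathcal S)^k+\delta}.\tag{1}$$

## 4. Sampling Theory and Inference over the Full Rank GRF

### 4.1 Bandlimited Reconstruction of Arbitrary Signals

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a constant $c(\varepsilon)>0$, of order $\varepsilon^{10}/\log^4(2/\varepsilon)$, with the following property. For every graph $G$, every $1\le m<N$ and every $0\le\omega\le c(\varepsilon)\lambda_{m+1}$, there is a sampling scheme with budget $m$ such that*

$$\mathbb E\|f-\hat f\|^2\le(2+\varepsilon)\,\|f-Pf\|^2\qquad\text{for every }f\in\mathbb R^N.\tag{2}$$

*The scheme can be drawn in expected time polynomial in $N$ and $1/\varepsilon$.*

Averaging (2) over the GRF gives

$$\mathbb E\|f-\hat f\|^2\le(2+\varepsilon)\operatorname{tr}(K-\hat K).$$

Averaging it over a signal with covariance $\hat K$ gives zero error, as in [1]. If $\lambda_r\le c(\varepsilon)\lambda_{r+1}$, we may take $m=r$, the smallest possible size of a uniqueness set. Unlike the theorem of [1], Theorem 2 concerns a sampling set that we choose.

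The proof uses three lemmas. The first two split the graph into $q$ cells and a remainder, so that the remainder contributes far fewer than $m-q$ dimensions. The third shows that one sample per cell is enough. We fix the constants

$$\eta=\Big(\frac{\varepsilon}{100}\Big)^2,\qquad J=\Big\lceil\log_2\frac8{\eta^2}\Big\rceil,\qquad\tau=\frac1{8(2J+1)},$$

$$\alpha=\frac{\tau^2\eta^2}{2^{16}},\qquad\nu=\frac{\eta^2\alpha}{32},\qquad c=c(\varepsilon)=\frac{\tau^2\eta\nu}{24}.$$

The cells are found in an auxiliary graph. Put

$$A=I-\lambda_{m+1}(L+\lambda_{m+1}I)^{-1}.$$

The subtracted matrix is symmetric and entrywise nonnegative, with unit row sums. Thus $A$ is the Laplacian of a graph with weights $a_{uv}\ge0$ and degrees at most $1$. Its eigenvalues are $\lambda_i/(\lambda_i+\lambda_{m+1})$. So $0\preceq A\preceq I$, at most $m$ eigenvalues of $A$ are below $1/2$, and

$$\mathcal E(f):=f^\top Af=\sum_{u<v}a_{uv}(f_u-f_v)^2\le c\|f\|^2\quad\text{for }f\in PW_\omega(G).\tag{3}$$

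Let $a(C,C')$ be the total weight between disjoint sets $C$ and $C'$, and let $\partial C=a(C,C^c)$. We call $C$ *$\phi$-isolated* if $\partial C<\phi|C|$. A *cell* is a $\frac18$-isolated set $C$ such that

$$\sum_{u\in C}(f_u-\bar f_C)^2\le\frac2{\tau^2}\sum_{u<v,\ u,v\in C}a_{uv}(f_u-f_v)^2\quad\text{for all }f,\tag{4}$$

where $\bar f_C$ is the mean of $f$ on $C$. We use three standard facts about graphs with degrees at most $1$. For the first two, see [8, Lemmas 2.1 and 2.2]. The third is Cheeger's inequality for the induced subgraph.

- **(F1)** If the vectors $g^i$ have disjoint supports, then $\mathcal E(\sum_ig^i)\le2\sum_i\mathcal E(g^i)$.
- **(F2)** If $\mathcal E(g)<\frac{\tau^2}2\|g\|^2$, then some set $\{u:g_u^2>t\}$ with $t\ge0$ is $\tau$-isolated.
- **(F3)** If (4) fails for $C$, then an eigenvector sweep finds a partition $C=C'\cup C''$ with $a(C',C'')<\tau\min(|C'|,|C''|)$.

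**Lemma 1.** *In polynomial time one can find disjoint cells $C_1,\dots,C_q$, with $q\ge0$, such that*

$$q+d/\eta\le m,$$

*where $Z=\mathcal V\setminus\bigcup_jC_j$ and $d$ is the number of eigenvalues of $A_Z$ below $\alpha$.*

*Proof.* We start with no cells and add them one at a time. At any stage, let $d'$ be the number of eigenvalues of $A_Z$ below $1/4$. Extend the corresponding eigenvectors by zero. By (F1), $\mathcal E(f)<\frac12\|f\|^2$ for every nonzero $f$ in the span of these vectors and the indicators of the cells. Hence $q+d'\le m$.

If $d'\ge d/\eta$, we stop. It remains to find a new cell inside $Z$ when $d'<d/\eta$. In that case $d'\ge d\ge1$.

*Step 1: the spectral embedding is concentrated.* Take orthonormal eigenvectors of $A_Z$ for the $d$ eigenvalues below $\alpha$, extended by zero. Let $x_u\in\mathbb R^d$ list their values at $u$. Put $\mu_u=\|x_u\|^2$, and call $\sum_{u\in C}\mu_u$ the mass of $C$. Then

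$$\sum_ux_ux_u^\top=I,\qquad\sum_u\mu_u=d,\qquad\sum_{u<v}a_{uv}\|x_u-x_v\|^2\le\alpha d.$$

For nodes of positive mass, let $t_{uv}$ be the cosine of the angle between $x_u$ and $x_v$. We have

$$\sum_v\mu_vt_{uv}^2=1,\qquad\|x_u-x_v\|^2=(\sqrt{\mu_u}-\sqrt{\mu_v})^2+2\sqrt{\mu_u\mu_v}\,(1-t_{uv}).\tag{5}$$

The function $\rho(u,v)=(1-t_{uv}^2)^{1/2}$ is a pseudo-metric on these nodes, being a multiple of the Frobenius distance between the projectors onto $x_u$ and $x_v$. Call $u$ *heavy* if its closed $\rho$-ball of radius $1/8$ has mass at least $\eta/8$.

Let $\ell=1+\lceil64\ln(8/\eta)\rceil$. Then $\ell\le514/\eta$, so $4\ell\alpha\le1/4$. Define $Q_{uv}=\sqrt{\mu_u\mu_v}\,t_{uv}^\ell$, with zero rows and columns at nodes of zero mass. The matrix $Q$ is positive semi-definite by the Schur product theorem, and $\operatorname{tr}Q=d$. Since $1-t^\ell\le\ell(1-t)$ on $[-1,1]$, equation (5) gives

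$$\operatorname{tr}(AQ)=\sum_{u<v}a_{uv}(Q_{uu}+Q_{vv}-2Q_{uv})\le\ell\alpha d.$$

Let $P'$ project onto the first $d'$ eigenvectors of $A_Z$. Since $I-P'\preceq4A_Z$, we get $\operatorname{tr}(Q_ZP')\ge3d/4$. The Cauchy–Schwarz inequality now yields

$$\sum_u\mu_u\sum_v\mu_vt_{uv}^{2\ell}=\|Q\|_F^2\ge\frac{(3d/4)^2}{d'}\ge\frac{\eta d}2.$$

By (5), the inner sum is always at most $1$. If $u$ is not heavy, it is at most $\eta/8+(63/64)^{\ell-1}\le\eta/4$. Therefore the heavy nodes have total mass at least $\eta d/4$.

*Step 2: there are many isolated sets.* This step uses the localization method of [8]. Choose a maximal family of heavy nodes $v_i$ with pairwise distances greater than $1/2$. The closed balls of radius $1/2$ around them cover the heavy nodes. By (5), each ball has mass at most $4/3$. So the family has at least $3\eta d/16$ members.

Define

$$\theta_i(u)=\min\{1,\max\{0,\,2-8\rho(u,v_i)\}\},\qquad g^i_u=\sqrt{\mu_u}\,\theta_i(u),$$

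with $g^i_u=0$ when $\mu_u=0$. The vectors $g^i$ have disjoint supports in $Z$, and $\|g^i\|^2\ge\eta/8$. For $\mu_u\ge\mu_v>0$, write

$$g^i_u-g^i_v=(\sqrt{\mu_u}-\sqrt{\mu_v})\,\theta_i(u)+\sqrt{\mu_v}\,(\theta_i(u)-\theta_i(v)).$$

At most one index $i$ contributes to the first term, and at most two contribute to the second. Using (5) and $1-t^2\le2(1-t)$,

$$\sum_i(g^i_u-g^i_v)^2\le2(\sqrt{\mu_u}-\sqrt{\mu_v})^2+256\,\mu_v(1-t_{uv}^2)\le256\,\|x_u-x_v\|^2.$$

The outer inequality also holds when $\mu_v=0$. Thus $\sum_i\mathcal E(g^i)\le256\alpha d$. The number of indices with $\mathcal E(g^i)\ge\tau^2\eta/16$ is therefore at most $4096\,\alpha d/(\tau^2\eta)=\eta d/16$. Applying (F2) to the other indices gives at least $\eta d/8>\eta^2d'/8$ disjoint $\tau$-isolated subsets of $Z$.

*Step 3: one of these sets contains a cell.* Take a $\phi$-isolated set with $\phi\le1/8$, and let $C$ maximize $\phi|C|-\partial C$ over its subsets. This is a minimum cut computation, as in [9]. The maximum is positive, so $C$ is $\phi$-isolated.

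If $C$ is not a cell, take $C'$ and $C''$ from (F3). Comparing $C$ with $C''$ gives

$$\phi|C'|\ge\partial C-\partial C''=\partial C'-2a(C',C'').$$

So $C'$ is $(\phi+2\tau)$-isolated, and by symmetry so is $C''$.

Apply this operation to every set from Step 2, and repeat it for $J$ rounds. If no cell is found, we obtain more than $2^J\eta^2d'/8\ge d'$ disjoint subsets of $Z$ that are $\phi$-isolated with $\phi=(2J+1)\tau=1/8$. By (F1), $A_Z$ then has more than $d'$ eigenvalues below $1/4$, a contradiction. ∎

A bandlimited signal may have most of its energy outside the cells. We therefore extend the cells to a partition of unity, using regularized harmonic functions like those in [10].

**Lemma 2.** *With $q$ and $d$ as in Lemma 1, one can compute nonnegative vectors $\chi^0,\dots,\chi^q$ that sum to $\mathbf 1$, with $\chi^j\neq0$ for $j\ge1$, and a subspace $F$ of codimension at most $d$ in $PW_\omega(G)$, such that every $f\in F$ satisfies*

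$$\sum_u\chi^0_uf_u^2+\sum_{j=1}^q\sum_u\chi^j_u(f_u-\bar f_{C_j})^2\le\eta\|f\|^2.\tag{6}$$

*Proof.* Put $A'=A+\nu I$. For $j\ge1$, let $\chi^j$ equal $1$ on $C_j$ and $0$ on the other cells, and let it satisfy $(A'\chi^j)_Z=0$. Put $\chi^0=\mathbf 1-\sum_{j\ge1}\chi^j$. This vector vanishes on the cells and satisfies $(A'\chi^0)_Z=\nu\mathbf 1$. Since $(A'_Z)^{-1}$ is entrywise nonnegative, all the $\chi^j$ are nonnegative.

Let $H$ be the span of the eigenvectors of $A_Z$ with eigenvalues below $\alpha$, extended by zero. Set $F=PW_\omega(G)\cap H^\perp$.

Fix a unit vector $f\in F$. For $j\ge1$ write $z_j=\bar f_{C_j}$ and $M_j=\mathbf 1^\top\chi^j$, and put $h=\sum_{j\ge1}z_j\chi^j$. The left side of (6) equals

$$1-2\langle f,h\rangle+\sum_jM_jz_j^2.\tag{7}$$

Let $f'$ equal $f$ on $Z$ and $z_j$ on each $C_j$. It is an orthogonal projection of $f$. By (3) and (4),

$$\|f-f'\|^2\le b^2:=2c/\tau^2=\eta\nu/12.$$

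Hence $\|f'\|\le1$, $\langle f,f'\rangle\ge1-b^2$ and $\mathcal E(f')\le(\sqrt c+b)^2\le4b^2$. The vector $f'-h$ is supported on $Z$, where $A'h$ vanishes. Therefore

$$h^\top A'h+(f'-h)^\top A'(f'-h)=f'^\top A'f'\le4b^2+\nu=\nu(1+\eta/3).\tag{8}$$

Since $f\perp H$ and $f'-h$ is supported on $Z$,

$$|\langle f,f'-h\rangle|\le\operatorname{dist}(f'-h,H)\le\sqrt{\mathcal E(f'-h)/\alpha}\le\sqrt{2\nu/\alpha}=\eta/4.$$

So $\langle f,h\rangle\ge1-b^2-\eta/4$.

Next, consider the symmetric $q\times q$ matrix with entries

$$(\chi^i)^\top A'\chi^j=\sum_{v\in C_i}(A'\chi^j)_v.$$

Its off-diagonal entries are nonpositive, because $\chi^j$ is nonnegative and vanishes on $C_i$ for $i\ne j$. Its $j$-th column sums to $\mathbf 1^\top A'\chi^j=\nu M_j$. It is therefore a Laplacian plus $\nu\operatorname{diag}(M_j)$. This gives $\nu\sum_jM_jz_j^2\le h^\top A'h$, and (8) implies $\sum_jM_jz_j^2\le1+\eta/3$.

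Altogether, (7) is at most $2b^2+\eta/2+\eta/3\le\eta$. ∎

The next lemma is the source of the factor $2$. It modifies volume sampling [4] so that exactly one coordinate is taken from each of several groups. We do not need the resulting Gibbs sampler to mix, because we use only local stationarity in the sense of [11].

**Lemma 3.** *Let $e^1,\dots,e^q\in\mathbb R^n$ be unit vectors with disjoint supports $D_1,\dots,D_q$, and let $\Pi$ be the orthogonal projector onto their span. Let $Y$ be a $q$-dimensional subspace such that $\|y-\Pi y\|\le\sigma\|y\|$ for all $y\in Y$, where $0<\sigma\le1/8$.*

*In expected time polynomial in $n$ and $1/\sigma$, one can draw $s\in D_1\times\dots\times D_q$ such that every $g\in\mathbb R^n$ has a unique interpolant $\mathcal I_sg\in Y$ at the coordinates $s$, and*

$$\mathbb E\|g-\mathcal I_sg\|^2\le(2+18\sigma)\operatorname{dist}(g,Y)^2.$$

*Proof.* Let the columns of $B$ be an orthonormal basis of $Y$. Let $B_s$ consist of the rows $s_1,\dots,s_q$ of $B$, and put $\Delta(s)=\det B_s$. Define the $n\times n$ matrix $T(s)$ by

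$$T(s)g=\Delta(s)g-B\operatorname{adj}(B_s)g_s,\qquad\text{that is,}\qquad(T(s)g)_u=\det\begin{pmatrix}B_s&g_s\\B_u&g_u\end{pmatrix}.\tag{9}$$

This matrix vanishes on $Y$. When $\Delta(s)\ne0$, it equals $\Delta(s)(I-\mathcal I_s)$.

*Step 1: two inequalities.* Fix a unit vector $g\perp Y$, and write $z=T(s)g$. Define

$$h_j(s)=2\langle e^j,z\rangle^2-\|z_{D_j}\|^2.$$

Let $s^{j,x}$ denote $s$ with its $j$-th entry replaced by $x$. By (9), the matrix $\Gamma_{xu}=(T(s^{j,x})g)_u$, indexed by $x,u\in D_j$, is antisymmetric. Its nonzero singular values therefore come in equal pairs, which gives

$$\sum_{x\in D_j}h_j(s^{j,x})=2\|\Gamma e^j_{D_j}\|^2-\|\Gamma\|_F^2\le0.\tag{10}$$

Also $z=\Delta g-y$ with $y\in Y$, so $\|z\|^2=\Delta^2+\|y\|^2$. It follows that

$$\|z-\Pi z\|^2\le(|\Delta|+\sigma\|y\|)^2\le(1+\sigma)(\Delta^2+\sigma\|y\|^2)\le\Delta^2+2\sigma\|z\|^2.$$

Since $\sum_jh_j\ge2\|\Pi z\|^2-\|z\|^2=\|z\|^2-2\|z-\Pi z\|^2$, we obtain

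$$(1-4\sigma)\|T(s)g\|^2\le2\Delta(s)^2+\sum_jh_j(s).\tag{11}$$

*Step 2: the sampler.* Define the weight

$$w(s)=\Delta(s)^2+\|T(s)\|_F^2/n,$$

and let $\pi$ be the distribution proportional to $w$. It does not depend on $g$. We have $|h_j|\le\|z\|^2\le nw$. The singular values of $B_s$ are at most $1$, so $|\Delta|\le1$, the operator norm of $T(s)$ is at most $2$, and $w\le5$.

To find a starting state, consider the matrix with rows $(e^j)^\top B$. Its singular values are at least $\sqrt{1-\sigma^2}\ge2^{-1/2}$. Replace its rows in turn, each time using the row $B_x$ with $x\in D_j$ that maximizes the absolute determinant. By multilinearity, each replacement loses at most a factor $\|e^j\|_1\le\sqrt n$. The resulting state $s^0$ has $\Delta(s^0)^2\ge(2n)^{-q}$. As there are at most $n^q$ states,

$$\ln\frac1{\pi(s^0)}\le\kappa:=\ln5+q\ln(2n^2).$$

Let $R_j$ be the Markov kernel that resamples $s_j$ from $\pi$ given the other entries. Start at $s^0$ and apply a uniformly chosen $R_j$ at each step. Let $p_i$ be the law after $i$ steps. The chain rule for relative entropy gives

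$$\mathrm{KL}(p_i\|\pi)=\mathrm{KL}(p_i\|p_iR_j)+\mathrm{KL}(p_iR_j\|\pi).$$

Averaging over $j$, using convexity and telescoping, we get

$$\sum_{i<t}\frac1q\sum_j\mathrm{KL}(p_i\|p_iR_j)\le\kappa.$$

By Pinsker's and Jensen's inequalities, the average of $\|p_i-p_iR_j\|_1$ over $i<t$ and $j$ is at most $\sqrt{2\kappa/t}$.

Take $t=\lceil72\kappa n^2q^2/\sigma^2\rceil$, and let $p$ be the law of the state at a uniformly random time $0\le i<t$. By (10), $h_j/w$ has nonpositive mean under $p_iR_j$. Here states with $w=0$ cause no difficulty, since $h_j=0$ at those states. As $|h_j/w|\le n$,

$$\mathbb E_p\Big[\sum_jh_j/w\Big]\le nq\sqrt{2\kappa/t}\le\sigma/6.\tag{12}$$

The algorithm draws $s$ from $p$ and accepts it with probability $\Delta(s)^2/w(s)$. It repeats this independently until a state is accepted.

*Step 3: the error.* Let $\gamma=\mathbb E_p[\Delta^2/w]$ be the acceptance probability. By (11) and (12),

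$$\mathbb E_p\big[\|Tg\|^2/w\big]\le\frac{2\gamma+\sigma/6}{1-4\sigma}.\tag{13}$$

Because $T$ vanishes on $Y$, this bound holds for every unit vector $g$. Averaging it over an orthonormal basis of $\mathbb R^n$ gives $1-\gamma\le4\gamma+\sigma/3$. Hence $\gamma\ge1/6$, which also bounds the expected number of repetitions.

For a unit vector $g\perp Y$, the accepted state satisfies

$$\mathbb E\|g-\mathcal I_sg\|^2=\frac1\gamma\,\mathbb E_p\big[\mathbf 1_{\Delta\ne0}\|Tg\|^2/w\big]\le\frac{2+\sigma}{1-4\sigma}\le2+18\sigma.$$

The general case follows because $I-\mathcal I_s$ vanishes on $Y$. ∎

*Proof of Theorem 2.* Take the vectors $\chi^j$ and the space $F$ from Lemma 2. Define the isometry

$$\iota:\mathbb R^N\to\mathbb R^{\mathcal V\times\{0,\dots,q\}},\qquad(\iota f)_{(u,j)}=\sqrt{\chi^j_u}\,f_u.$$

Each coordinate of $\iota f$ is determined by one sample of $f$. For $j\ge1$, let $e^j$ be the unit vector supported on $\mathcal V\times\{j\}$ and proportional to $\big(\sqrt{\chi^j_u}\big)_u$ there. Let $\Pi$ project onto the span of the $e^j$. By (6),

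$$\|\iota f-\Pi\iota f\|\le\sqrt\eta\,\|f\|\qquad\text{for }f\in F.$$

In particular, $\Pi$ is injective on $\iota F$. So the orthogonal sum

$$Y=\iota F\oplus\big(\operatorname{range}\Pi\cap(\iota F)^\perp\big)$$

has dimension $q$, and it satisfies the hypothesis of Lemma 3 with $\sigma=\sqrt\eta$. Draw $s$ as in that lemma. If $q=0$, put $\mathcal I_s=0$.

Let $Y^+=Y+\iota PW_\omega(G)$ and $W=(I-\mathcal I_s)Y^+$. Then $W\subseteq Y^+$. Since $I-\mathcal I_s$ vanishes on $Y\supseteq\iota F$, we also have $\dim W\le d$.

Given $f$, put $g=\iota f$ and $h=g-\mathcal I_sg$. Once $g_s$ is known, each coordinate of $h$ costs at most one more sample. Apply Theorem 1 to $W$ with the remaining $m-q\ge d/\eta$ samples to obtain $\hat h$. If $W=\{0\}$, put $\hat h=0$.

Let $\tilde g=\mathcal I_sg+\hat h\in Y^+$, and let $g^+$ be the orthogonal projection of $g$ onto $Y^+$. We have $g-\tilde g=h-\hat h$ and $\operatorname{dist}(h,W)\le\|(I-\mathcal I_s)(g-g^+)\|$. Applying Theorem 1 conditionally on $s$, and then Lemma 3,

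$$\mathbb E\|g-\tilde g\|^2\le(1+3\eta)(2+18\sqrt\eta)\,\|g-g^+\|^2\le(2+\varepsilon)\|g-g^+\|^2.$$

By Pythagoras' theorem,

$$\mathbb E\|g^+-\tilde g\|^2\le(1+\varepsilon)\|g-g^+\|^2\le(1+\varepsilon)\|f-Pf\|^2.$$

Finally, put $\hat f=P\iota^\top\tilde g$. This is a linear function of at most $m$ samples of $f$. Since $g-g^+\perp\iota PW_\omega(G)$, we have $Pf=P\iota^\top g^+$. Therefore

$$\|f-\hat f\|^2\le\|f-Pf\|^2+\|g^+-\tilde g\|^2,$$

and (2) follows by taking expectations. ∎

### 4.2 Cut-off Frequency and Worst Case Error

Theorem 2 yields a single sampling set that is good for all orders $k$. Let $c_1=c(1)$, an absolute constant.

**Theorem 3.** *For every graph and every $1\le m<N$, one can find in expected polynomial time a set $\mathcal S$ of exactly $m$ nodes such that, for all $k\ge1$,*

$$\Omega_k(\mathcal S)\ \ge\ \frac{c_1\lambda_{m+1}}{(5N)^{1/k}}\ \ge\ \frac{c_1\,\Omega^*_k(m)}{(5N)^{1/k}}.\tag{14}$$

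*Proof.* Apply Theorem 2 with $\varepsilon=1$ and $\omega=c_1\lambda_{m+1}$. For $i\le r$, (2) gives $\Phi u^i_{\mathcal S}=u^i$ almost surely. For $i>r$, it gives $1+\mathbb E\|\Phi u^i_{\mathcal S}\|^2\le3$. Hence

$$\mathbb E\|\Phi\|_F^2=\sum_i\mathbb E\|\Phi u^i_{\mathcal S}\|^2\le2N.$$

The matrix $U_{\mathcal V\mathcal R}^\top\Phi$ is a left inverse of $U_{\mathcal S\mathcal R}$, and the pseudo-inverse is the left inverse of least Frobenius norm. By Markov's inequality, $\|U_{\mathcal S\mathcal R}^+\|_F^2\le4N$ with probability at least $1/2$. We redraw until this holds, and then add nodes until $|\mathcal S|=m$. Adding nodes preserves the bound.

If $g_{\mathcal S}=0$, then

$$\|Pg\|^2\le4N\|(Pg)_{\mathcal S}\|^2=4N\|(g-Pg)_{\mathcal S}\|^2.$$

Thus $\|g\|^2\le5N\|g-Pg\|^2\le5N\omega^{-k}g^\top L^kg$, which proves (14). ∎

By (1), this set minimizes the worst case predictive covariance under $K^{(k)}$ within a factor $5c_1^{-k}N$, for every $\delta>0$.

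### 4.3 Hardness of Sampling Set Selection

We now show that the exponent in (14) cannot be improved efficiently for any $k\ge2$.

**Theorem 4.** *Fix an integer $k\ge2$ and constants $\varepsilon\in(0,1)$ and $\beta\ge1$. Given a weighted graph and a budget $m$, it is NP-hard to find a set $\mathcal S$ with*

$$|\mathcal S|\le\beta m\qquad\text{and}\qquad\Omega_k(\mathcal S)\ge N^{-(1-\varepsilon)/k}\,\Omega_k^*(m).$$

*Proof.* We use the following result of [13], in the form given in [12]. Given nonempty sets $T_1,\dots,T_p\subseteq\{1,\dots,n\}$ and a positive integer $t$, it is NP-hard to distinguish two cases:

- **(Yes)** Some $t$ of the sets partition $\{1,\dots,n\}$.
- **(No)** No collection of at most $2\beta t$ of the sets covers $\{1,\dots,n\}$.

*The graph.* Let $m=t+1$. Let $M$ be a large perfect square, polynomial in the size of the instance, and put $\theta=M^{-1/2}$. Define a row-stochastic matrix $B$, with rows $0,\dots,p$ and columns $0,\dots,n$, whose nonzero entries are

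$$B_{00}=\theta,\qquad B_{0i}=\frac{1-\theta}n\quad(i\ge1),\qquad B_{ji}=\frac1{|T_j|}\quad(j\ge1,\ i\in T_j).$$

The graph has blocks $V_0,\dots,V_n$ of $M$ nodes each, and *probe* nodes $0,\dots,p$. The block $V_0$ is a clique with weights $1/M$. The union $V_1\cup\dots\cup V_n$ is a clique with weights $1/(nM)$. Probe $j$ is joined to every node of $V_i$ with weight $B_{ji}$. The graph is connected, its weights are rational, and $N\le(n+2)M$.

*The Yes case.* Let $\mathcal S$ consist of probe $0$ and the $t$ probes of a partition. Suppose that a unit vector $f$ vanishes on $\mathcal S$ and has $\|Lf\|\le1/4$. Let $z_i$ be its mean on $V_i$, let $\bar z$ be the mean of $z_1,\dots,z_n$, and let $y_j$ be its value at probe $j$.

At probe $j$, $Lf$ equals $M(y_j-(Bz)_j)$. Hence $|y_j-(Bz)_j|\le1/(4M)$. Now $\bar z$ is a convex combination of the values $(Bz)_j$ over the partition, so $|\bar z|\le1/(4M)$. Probe $0$ then gives $\theta|z_0|\le1/(2M)$, that is, $Mz_0^2\le1/4$.

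The squared deviations of $f$ from its means on the two cliques sum to at most $f^\top Lf\le1/4$. Also $|z_i|\le\theta$ for all $i$, so $|y_j|\le2\theta$ for all $j$. Thus

$$1=\|f\|^2\le\frac14+\frac14+\frac n{16M}+\frac{4(p+1)}M,$$

which is false for large $M$. Therefore $\Omega_k^*(m)\ge\Omega_2(\mathcal S)\ge1/4$.

*An invariant subspace.* Write a signal that is constant on each block as $(z,y)$. Then

$$L(z,y)=\big(Hz-B^\top y,\ M(y-Bz)\big),$$

where $(Hz)_i=b_iz_i+\mathbf 1_{i\ge1}(z_i-\bar z)$ and $b_i=\sum_jB_{ji}\le p+1$.

Let $\|\cdot\|_\infty$ denote the maximum norm and its induced matrix norm. Put $\Lambda_0=H-B^\top B$ and $\rho=2p+5$. Then $\|H\|_\infty\le p+3$ and $\|\Lambda_0\|_\infty\le\rho-1$. For $\theta\le1/(2\rho^2)$, the map

$$\Lambda\mapsto\Lambda_0+(\Lambda^2-H\Lambda)/M$$

sends the ball $\|\Lambda-\Lambda_0\|_\infty\le\theta$ into itself. By Brouwer's theorem it has a fixed point $\Lambda$ there. Define

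$$\psi(\xi)=\big((I-\Lambda/M)\xi,\ B\xi\big).$$

The fixed point equation gives $L\psi(\xi)=\psi(\Lambda\xi)$. Moreover, $\|\psi(\xi)\|_\infty\le2\|\xi\|_\infty$.

*The No case.* Let $|\mathcal S|\le\beta m\le2\beta t$. Some element $i_0$ lies in none of the sets whose probes belong to $\mathcal S$. Put $\zeta_0=1$ and $\zeta_{i_0}=-n\theta/(1-\theta)$, and let the other entries of $\zeta$ be zero. Then $f=\psi(\zeta)$ vanishes at probe $0$ and at every probe in $\mathcal S$.

Column $0$ of $\Lambda_0$ has entries of magnitude at most $\theta$. Hence

$$\|\Lambda\zeta\|_\infty\le2\theta+2n\rho\theta\le4n\rho\theta.$$

Because $k\ge2$,

$$f^\top L^kf=\big\langle\psi(\Lambda\zeta),\psi(\Lambda^{k-1}\zeta)\big\rangle\le4N\rho^{k-2}(4n\rho\theta)^2\le64n^2(n+2)\rho^k.$$

For large $M$ we also have $\|f\|_\infty\le2$, and $f\ge1/2$ on $V_0$.

It remains to cancel $f$ at the sampled block nodes. Pair each such node $u$ with a distinct unsampled node $u'$ in the same block. Let $h$ have the values $h_u=f_u$ and $h_{u'}=-f_u$, and let it vanish elsewhere. Then $g=f-h$ vanishes on $\mathcal S$, and $\|h\|^2\le8\beta m$.

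On vectors supported in $V_i$ with zero sum, $L$ acts as multiplication by $1+b_i\le\rho$. These vectors are orthogonal to all block-constant signals. Consequently $\|g\|^2\ge\|f\|^2\ge M/4$ and $g^\top L^kg=f^\top L^kf+h^\top L^kh$. This gives

$$\Omega_k(\mathcal S)^k\le\frac{\Theta}M,\qquad\Theta=4\rho^k\big(64n^2(n+2)+8\beta m\big).$$

The number $\Theta$ is polynomial in the size of the instance and does not depend on $M$. Choose $M$ so that also $M^\varepsilon>4^k(n+2)\Theta$. Then in the No case every set of at most $\beta m$ nodes has $\Omega_k(\mathcal S)<\frac14N^{-(1-\varepsilon)/k}$. In the Yes case, a set as in the theorem has $\Omega_k(\mathcal S)\ge\frac14N^{-(1-\varepsilon)/k}$. Finding such a set therefore distinguishes the two cases. ∎

## 5. Related Work

Bounds of the form (2) have been studied for arbitrary $r$-dimensional subspaces. Dereziński and Warmuth [4] obtain the factor $r+1$ from $r$ samples by volume sampling. Chen and Price [5] and Dolbeault and Chkifa [6] obtain the factor $1+O(r/m)$ when $m/r$ is large, which is better than (2) in that range. The bounds of [6] remain valid down to $m=r$, but grow polynomially in $r$ there. The gain in Theorem 2 is thus for $m$ close to $r$, and it relies on the subspace coming from a Laplacian.

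Lemma 1 builds on spectral partitioning. Lee, Oveis Gharan and Trevisan [8] and Oveis Gharan and Trevisan [14] derive clusters from eigenvalue gaps that grow with the number of clusters. Li [15] combines spectral embeddings with minimum cut improvement to obtain a sharp higher order Cheeger inequality. Lemma 1 allows an unclustered remainder, and its constants do not depend on the number of cells. Determinantal sampling under partition constraints is studied in [16]. The entropy argument in Step 2 of Lemma 3 follows the idea of Liu et al. [11].

For set selection, Anis, Gadde and Ortega [2] give a greedy heuristic for $\Omega_k$. Shomorony and Avestimehr [17] maximize the exact cut-off frequency, the limit as $k\to\infty$, in polynomial time. Zhou et al. [18] prove that exact maximization of $\Omega_1$ is NP-hard. The use of exact covers in Theorem 4 follows hardness proofs for sparse linear problems [12, 21].

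Maximal volume selection [7] gives $\Omega_k(\mathcal S)\ge\lambda_{m+1}(1+m(N-m))^{-1/k}$, and the recent pivoting method of [19] has the same order. Replacing $1+m(N-m)$ by $N$ would follow from the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [7], which is known only in special cases [20]. Theorem 3 proves this consequence of the conjecture for graph Laplacians, up to an absolute constant in $\Omega_k$.

## 6. Examples

We give three examples that limit possible improvements. In the first two we use the fact that a scheme satisfying (2), with any finite factor, reproduces $PW_\omega(G)$ almost surely.

*The factor $2$ is optimal.* Take the Cartesian product of a clique on $n\ge2$ nodes with unit weights and a clique on $m$ nodes with a small weight $\gamma$. Then $\lambda_{m+1}=n$. For $\omega=m\gamma$, the space $PW_\omega(G)$ consists of the signals that are constant on each copy of the first clique. The ratio $\omega/\lambda_{m+1}$ can be arbitrarily small.

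A scheme must sample one node in each copy and extend its value to the whole copy. For a standard Gaussian signal, the expected error is $2(N-m)$, while $\mathbb E\|f-Pf\|^2=N-m$. So no choice of $c$ gives a factor below $2$.

*A constant margin in bandwidth is necessary.* Take the complete bipartite graph with $n\ge2$ nodes on each side. Let $m=N-1$ and $\omega=n=\lambda_{m+1}/2$. Then $PW_\omega(G)=f^\perp$, where $f$ equals $1$ on one side and $-1$ on the other.

A scheme must interpolate at $N-1$ nodes. The error $f-\hat f$ is supported on the remaining node, and $\langle f-\hat f,f\rangle=N$. Hence $\|f-\hat f\|^2=N^2=(m+1)\|f-Pf\|^2$. So with $c=1/2$ no constant factor is possible.

*The loss $N^{-1/k}$ relative to $\lambda_{m+1}$ is necessary.* Take a clique on $n=N-m+1$ nodes with unit weights, and attach $m-1$ further nodes with weights tending to zero. In the limit $\lambda_{m+1}=n$. A set of $m$ nodes then has positive $\Omega_k$ only if it contains all the further nodes and one clique node, in which case $\Omega_k^k=n^{k-1}$. So $\Omega_k^*(m)/\lambda_{m+1}$ tends to $(N-m+1)^{-1/k}$. For $m\le N/2$, this matches (14) up to an absolute constant.

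## 7. Conclusion and Future Work

We extended exact bandlimited reconstruction on a low rank GRF to an error bound for arbitrary signals. The bound has the optimal leading constant $2$ and uses a margin in bandwidth in place of surplus samples. It also led to an approximation algorithm for maximizing $\Omega_k$, with a matching hardness exponent for every $k\ge2$.

Our constant $c(\varepsilon)$ is very small and the sampler is slow, so the results are theoretical. It would be useful to know whether a bounded factor is possible for every $c<1/2$, and whether the set in Theorem 3 can be found deterministically.
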